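# Long Newton steps by sparse perturbations, and warm starts that tolerate outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two Newton-type methods are analysed for linear programs, convex quadratic programs and monotone linear complementarity problems with $n$ nonnegative variables. Neither has a power of $n$ in its iteration bound. Algorithm A starts on the central path and multiplies the barrier parameter by at most $\epsilon$ in $O(\eta^{-1}\log^2(1/\epsilon))$ steps, at the price of relaxing at most $\eta n$ bounds, possibly by large amounts.

Algorithm B, the main contribution, solves the unperturbed problem from a *prediction* of the answer. Suppose that all but $k$ of the $n$ primal-dual pairs of components are predicted within a factor $\kappa$, and let $h=\max\{k,\kappa^2\}$. The outliers are unknown and may be arbitrarily wrong, and the prediction need not be feasible. A point on the central path is then computed to accuracy $\epsilon$ in
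$$O\big(h\log^2 n\,[(k+1)\log n+\log(R/\epsilon)]\big)$$
steps, where $R$ is the worst factor of error. If the prediction is instead of a strictly complementary solution whose nonzero components lie in $[1/R,R]$, the same bound without $\epsilon$ suffices to identify the optimal partition. This needs neither strict feasibility nor a condition number of the constraint matrix. Given upper bounds on $h$ and $R$, three runs find all implicit equalities of a primal-dual feasible linear program, counted among the outliers, and a well-centred point of the reduced problem. All bounds count exactly solved linear systems.

## 1 Introduction

### 1.1 Background and motivation

Consider the pair of linear programs
$$\min\ c^Tx\ \text{ subject to }\ Ax=b,\ x\ge0, \tag{P}$$
$$\max\ b^Ty\ \text{ subject to }\ A^Ty+s=c,\ s\ge0, \tag{D}$$
with $x,s\in\mathbb R^n$. A feasible pair with $x_is_i=\mu$ for all $i$ is a point of the central path if $\mu>0$, and an optimal solution if $\mu=0$.

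Cartis and Gould [1] compute a central point by a damped Newton method. To cope with *implicit equalities*, the inequalities that are active on the whole feasible set, they relax the bounds to $x\ge-\lambda$, $s\ge-\gamma$ and withdraw the relaxation gradually. They leave three matters open: a complexity bound of the usual interior point form, a nonasymptotic test for implicit equalities, and the use of such perturbations for reliable warm starts.

The last matter is the main subject here. After a change in the data, one expects a few constraints to change status and the remaining components of the solution to change moderately. One would like the cost of recovering the solution to depend on the number of large changes. The general interior point bounds instead contain the factor $\sqrt n$ [18], or the square root of the rank of $A$ [11]. We show that this factor can be replaced by a polynomial in the number of large changes and the size of the moderate ones, times a power of $\log n$. We do not need to know where the large changes occurred.

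### 1.2 Algorithm A: long steps at the price of a few perturbations

When $\mu$ is reduced by a fraction $\theta$, the scaled Newton direction has Euclidean norm $O(\theta\sqrt n)$. The classical choice $\theta\sim1/\sqrt n$ makes every component of this direction small. For larger $\theta$, only $O(\theta^2n)$ components can be large.

Algorithm A relaxes the bounds that these components would violate and takes the full step. Theorem 3.1 shows that $O(\eta^{-1}\log^2(1/\epsilon))$ steps suffice if $\eta n$ bounds may be relaxed. Corollary 3.2 gives the same result for semidefinite programs, with relaxations of rank at most $\eta n$.

### 1.3 Algorithm B: solving the original problem from a prediction

Algorithm A has an evident disadvantage: relaxing even one bound may change the solution completely. Algorithm B also takes long steps, but it controls the harm done by the components that overshoot.

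For a well-predicted component, the prediction tells us how much an overshoot would cost, and we protect the component with a suitable weight. An outlier cannot be protected in advance. Instead, each overshoot increases the weight of its component. The total weight grows slowly, so the $k$ outliers can do only a limited amount of harm during the whole run.

Theorem 5.6 is our main result. It treats all $\mu\ge0$ together. It gives linear convergence, with $O(h\log^2n)$ steps per halving of the error, after a delay of $O(h(k+1)\log^3n)$ steps. Here $h=\max\{k,\kappa^2\}$, and all but $k$ pairs of components are assumed to be predicted within a factor $\kappa$.

### 1.4 Centring, reoptimization and implicit equalities

For $\mu>0$ we obtain a strictly feasible, well-centred point (Corollary 6.1).

For $\mu=0$ the prediction can be the optimal solution of an earlier problem, although this lies on the boundary (Corollary 6.2). Suppose that the new linear program has unique primal and dual solutions, with nonzero components in $[1/R,R]$. Suppose also that all but $k\ge1$ indices keep their status and change their value by at most a factor of two. Then the new optimal basis is found in
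$$O\big(k\log^2n\,[k\log n+\log R]\big)$$
steps, however $A$, $b$ and $c$ have changed.

Corollary 6.3 combines the two cases into a finite version of the Phase I of [1], for use when a prediction is available. All these bounds are smaller than $\sqrt n\log(nR)$ by a power of $n$ when $h\le n^{1/4-\delta}$ for a fixed $\delta>0$.

### 1.5 Relation to earlier work

Existing analyses of warm starts either limit the change in the data or improve the logarithmic factor while retaining a power of the dimension; see [8, 9, 10, 19, 22]. Finite identification of the optimal partition along the central path [21] also carries the factor $\sqrt n$. Cartis and Yan [2] use controlled perturbations to predict the active set.

For centring, the damped Newton method needs a number of steps proportional to the initial gap in the barrier function [14]. Dvurechensky and Nesterov [7] reduce this essentially to the square root of the gap. That gap has order $n$ when a fixed fraction of the components is wrong by a factor of two, and a single outlier can make it as large as $R$.

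Nesterov and Todd [16] and Nesterov and Nemirovski [15] measure progress by the Riemannian distance of the barrier, which bounds from below the work of any short-step method. Under our assumptions this distance can have order $\sqrt n$ even when $h=4$, and it is infinite when the target is on the boundary. For $k=0$ and $\mu>0$, a dimension-free rate also follows from operator splitting [12]. The difficulty addressed here is the simultaneous presence of dense moderate errors and unknown, unbounded outliers.

Several ingredients are borrowed:

- The Newton direction for the square roots of the products $x_is_i$ is due to Darvay [5].
- The logarithmic variables, the error measure for $\mu>0$, and the unweighted case of inequality (5.2) appear in the work of Permenter [17].
- Modifying the few constraints that obstruct a long step is the idea behind the flow algorithms of Mądry [13] and Cohen, Mądry, Sankowski and Vladu [4], who repair the modifications combinatorially. Algorithm A is an elementary general form of that idea.
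- Our weight update resembles AdaGrad [6], and the counting in Lemma 5.5 is Clarkson's reweighting argument [3].

### 1.6 Outline and notation

Section 2 describes the Newton system. Section 3 treats Algorithm A. Sections 4 and 5 state and analyse Algorithm B, Section 6 gives its applications, and Section 7 concludes.

Subscripts denote components. Products and exponentials of vectors are taken componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural, and $n\ge2$.

## 2 The Newton system in logarithmic variables

Throughout, $\mathcal M\subset\mathbb R^n\times\mathbb R^n$ is an affine subspace of dimension $n$ that is *monotone*:
$$(x-x')^T(s-s')\ge0\quad\text{for all }(x,s),(x',s')\in\mathcal M. \tag{2.1}$$

For (P) and (D), with $Ax=b$ consistent, we take
$$\mathcal M=\{(x,s):Ax=b,\ A^Ty+s=c\text{ for some }y\}.$$
For a convex quadratic program with Hessian $Q$, replace $c$ by $c+Qx$. For a monotone linear complementarity problem, $\mathcal M$ is the graph of its affine map.

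**Lemma 2.1** *For all $u,\omega\in\mathbb R^n$ there is a unique $\xi\in\mathbb R^n$ such that*
$$\big(e^u(\omega+\xi),\ e^{-u}(\omega-\xi)\big)\in\mathcal M. \tag{2.2}$$
*If $\xi'$ corresponds in the same way to $(u,\omega')$, then $\|\xi-\xi'\|\le\|\omega-\omega'\|$.*

**Proof.** For fixed $u$, every pair $(x,s)$ has a unique representation of the form in (2.2). For two points of $\mathcal M$, inequality (2.1) reads
$$\|\omega-\omega'\|^2-\|\xi-\xi'\|^2\ge0.$$
In particular the affine map $(x,s)\mapsto\omega$ is injective on $\mathcal M$. It is onto because $\dim\mathcal M=n$. □

We call (2.2) the *Newton system* with data $(u,\omega)$. For $\omega>0$ it is the usual linearization of the equations $x_is_i=\omega_i^2$ at the point $(e^u\omega,e^{-u}\omega)$. For (P) and (D) it reduces to
$$A\Theta A^Ty=b+A\Theta c-2A(e^u\omega),\qquad \Theta=\operatorname{diag}(e^{2u}).$$
Each iteration below solves one Newton system and performs $O(n)$ further scalar operations.

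## 3 Long steps by sparse controlled perturbations

**Algorithm A.**

Let $(x,s)\in\mathcal M$ be positive, with $xs=\mu_0\mathbf 1$. Choose $\theta\in(0,1]$. Set $\lambda=\gamma=0$ and $t=\sqrt{\mu_0}$. Repeat the following steps.

*Step 1.* Define $u$ and $\omega>0$ by $x+\lambda=e^u\omega$ and $s+\gamma=e^{-u}\omega$. Replace $t$ by $t/(1+\theta)$.

*Step 2.* Solve the Newton system for the translate $\mathcal M+(\lambda,\gamma)$ with data $(u,t\mathbf 1)$. Set
$$x=e^u(t\mathbf 1+\xi)-\lambda,\qquad s=e^{-u}(t\mathbf 1-\xi)-\gamma.$$

*Step 3.* If $\xi_i>t/2$, increase $\gamma_i$ until $(x_i+\lambda_i)(s_i+\gamma_i)=t^2$. If $\xi_i<-t/2$, increase $\lambda_i$ until the same equation holds. ◇

**Theorem 3.1** *Let $\eta\in(0,1]$, $\ell=\log(1/\epsilon)\ge1$ and $\theta=\eta/(72\ell)$. After $\lceil72\ell^2/\eta\rceil$ iterations, Algorithm A has produced $(x,s)\in\mathcal M$ and $\lambda,\gamma\ge0$ such that $\lambda$ and $\gamma$ together have at most $\eta n$ nonzero components, and*
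$$x+\lambda>0,\qquad s+\gamma>0,\qquad \tfrac34\mu\mathbf 1\le(x+\lambda)(s+\gamma)\le\mu\mathbf 1$$
*for some $\mu\le\epsilon\mu_0$.*

**Proof.** After Step 2 the $i$th product is $t^2-\xi_i^2$. If $|\xi_i|>t/2$, the factor left unchanged in Step 3 is positive, so Step 3 is well defined. After it, both factors are positive for every $i$, and all products lie in $[3t^2/4,t^2]$.

We claim that $\|\omega-t\mathbf 1\|\le\theta t\sqrt n$ at the start of every iteration. This holds initially. Let $t_+=t/(1+\theta)$. The current point solves the translated Newton system with data $(u,\omega)$ and $\xi'=0$, so Lemma 2.1 gives
$$\|\xi\|\le\|\omega-t_+\mathbf 1\|\le\theta(t+t_+)\sqrt n\le3\theta t_+\sqrt n. \tag{3.1}$$

If $|\xi_i|>t_+/2$, the next value of $\omega_i$ is $t_+$. Otherwise it is $\omega_i^+=(t_+^2-\xi_i^2)^{1/2}$, and
$$0\le t_+-\omega_i^+=\frac{\xi_i^2}{t_++\omega_i^+}\le\frac{|\xi_i|}3.$$
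Hence $\|\omega^+-t_+\mathbf 1\|\le\|\xi\|/3$, and (3.1) proves the claim.

By (3.1), Step 3 affects at most $36\theta^2n$ indices. Over $j=\lceil\ell/\theta\rceil\le2\ell/\theta$ iterations, at most $72\theta\ell n=\eta n$ bounds are therefore relaxed. Finally,
$$t^2=\mu_0(1+\theta)^{-2j}\le\mu_0e^{-\theta j}\le\epsilon\mu_0.\qquad □$$

If instead $\theta\le1/(6\sqrt n)$, then (3.1) shows that Step 3 is never used, and Algorithm A is a classical short-step method.

**Corollary 3.2** *For a primal-dual pair of semidefinite programs of order $n$, started on the central path, Theorem 3.1 remains true with the following changes. The perturbations $\Lambda,\Gamma$ are positive semidefinite matrices with $\operatorname{rank}\Lambda+\operatorname{rank}\Gamma\le\eta n$. The matrices $X+\Lambda$ and $S+\Gamma$ are positive definite, and the eigenvalues of their product lie in $[3\mu/4,\mu]$.*

**Proof.** Write the current positive definite pair as $X+\Lambda=G\Omega G^T$ and $S+\Gamma=G^{-T}\Omega G^{-1}$, with $\Omega$ diagonal. In Step 2, seek the next pair in the form
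$$G(t_+I+\Xi)G^T,\qquad G^{-T}(t_+I-\Xi)G^{-1},$$
with $\Xi$ symmetric. The proof of Lemma 2.1, with the trace inner product, gives a unique $\Xi$ and $\|\Xi\|_F\le\|\Omega-t_+I\|_F$.

Multiply $G$ on the right by an orthogonal matrix so that $\Xi$ becomes diagonal, and apply Step 3 to the diagonal entries. Each affected entry adds a positive semidefinite matrix of rank one to $\Lambda$ or $\Gamma$. A diagonal rescaling of $G$ then restores the representation above. The estimates are unchanged. □

## 4 A Newton method guided by a prediction

### 4.1 Targets and predictions

Fix $\mu\ge0$ and put $t=\sqrt\mu$. A *target* is a pair
$$(x^*,s^*)\in\mathcal M,\qquad x^*,s^*\ge0,\qquad x^*s^*=\mu\mathbf 1.$$
A *prediction* is any pair $\bar x,\bar s\ge0$.

**The accuracy condition.** Let $h\ge1$. A prediction is *$h$-accurate with $k$ outliers* if there is a set $J$ of $k\le h$ indices such that
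$$\frac{x_i^*}{\sqrt h}\le\bar x_i\le\sqrt h\,x_i^*\quad\text{and}\quad\frac{s_i^*}{\sqrt h}\le\bar s_i\le\sqrt h\,s_i^*\qquad\text{for all }i\notin J. \tag{4.1}$$

The algorithm is given $\mathcal M$, $\mu$, the prediction and $h$. It does not know $J$.

### 4.2 The weights

The state of the algorithm consists of a vector $u\in\mathbb R^n$, a scale $\tau>0$ and a positive unit vector $p$. For $v\in\mathbb R$, define
$$g_i(v)=\bar x_ie^{-v}+\bar s_ie^v,\qquad f_i(v)=\min\left\{\Big[\frac{g_i(v)}{4\sqrt h}-t\Big]_+,\ \frac{\tau}{\sqrt h}\right\},$$
$$w_i(v)=t+\tau\big(p_i+n^{-1/2}\big)+f_i(v). \tag{4.2}$$

The term $f_i$ protects the well-predicted components. It is capped at $\tau/\sqrt h$ so that the outliers cannot claim too much weight through it. The vector $p$ records past overshoots.

### 4.3 Algorithm B

We use the constants
$$L=1+\log(1+\sqrt n),\qquad\alpha=\frac{2^{-21}}{hL},\qquad\beta=\frac{\alpha}{4L}. \tag{4.3}$$

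**Algorithm B.**

Choose $u=u^0$ and $\tau=\tau_0>0$, with $\tau_0\ge t$. Set $p=n^{-1/2}\mathbf 1$. Repeat the following steps.

*Step 1.* Set $\omega_i=w_i(u_i)$ for all $i$, and solve (2.2) for $\xi$.

*Step 2.* If $\|\xi\|\le11\tau$, call the iteration *downward*, and set $a=\alpha$ and $\tau^+=\tau/(1+\beta)$. Otherwise call it *upward*, and set $a=11\alpha\tau/\|\xi\|$ and $\tau^+=(1+\beta)\tau$.

*Step 3.* Set $\zeta=a\xi$ and
$$q_i=\frac{\zeta_i^2}{\omega_i+|\zeta_i|},\qquad u_i^+=u_i+\frac{\zeta_i}{\omega_i+q_i}.$$

*Step 4.* Set $\tilde p=p+q/\tau$ and $p^+=\tilde p/\|\tilde p\|$. Replace $(u,\tau,p)$ by $(u^+,\tau^+,p^+)$. ◇

In every iteration,
$$a\le\alpha,\qquad\|\zeta\|\le11\alpha\tau,\qquad q_i\le|\zeta_i|,\qquad\omega_i+q_i\ge\max\{\omega_i,|\zeta_i|\}. \tag{4.4}$$
In particular $|u_i^+-u_i|\le1$. A component with a large ratio $|\xi_i|/\omega_i$ is thus slowed down individually, through $q_i$, while the common step length $a$ depends only on $\|\xi\|/\tau$.

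## 5 Convergence analysis for Algorithm B

Throughout this section the prediction is $h$-accurate with $k$ outliers for a fixed target $(x^*,s^*)$. We measure the error by
$$d_i(v)=x_i^*e^{-v}+s_i^*e^v-2t\ge0,\qquad d(u)=\sum_id_i(u_i).$$
Direct calculation gives
$$d_i''=d_i+2t,\qquad(d_i')^2=d_i(d_i+4t),\qquad d_i\le|d_i'|\le d_i''. \tag{5.1}$$
When no argument is shown, these functions are evaluated at $u_i$.

### 5.1 The Newton direction reduces the error

**Lemma 5.1** *For all $u$ and $\omega$, the solution of (2.2) satisfies*
$$\sum_i\xi_id_i'\le\|\omega-t\mathbf 1\|^2-\|\xi\|^2-\sum_i\omega_id_i. \tag{5.2}$$

**Proof.** Apply (2.1) to the point (2.2) and the target. The $i$th term of the inner product is
$$\omega_i^2-\xi_i^2+t^2-\omega_i(d_i+2t)-\xi_id_i'=(\omega_i-t)^2-\xi_i^2-\omega_id_i-\xi_id_i'.\qquad □$$

From now on $\omega$ is the vector of Step 1, and $F=\sum_i\omega_id_i$. By (4.1),
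$$d_i''/\sqrt h\le g_i\le\sqrt h\,d_i''\qquad\text{for }i\notin J. \tag{5.3}$$

**Lemma 5.2** *In every iteration,*
$$-\sum_i\xi_id_i'\ge\|\xi\|^2+\tfrac12F-10\tau^2.$$

**Proof.** If $i\notin J$ and $f_i>0$, then (5.3) gives
$$t+f_i\le\frac{g_i}{4\sqrt h}\le\frac{d_i+2t}4.$$
Hence $f_i\le d_i/4$, and so $f_i^2\le\omega_id_i/4$. The indices in $J$ contribute at most $k\tau^2/h\le\tau^2$ to $\|f\|^2$. Therefore
$$\|\omega-t\mathbf 1\|^2\le2(2\tau)^2+2\|f\|^2\le10\tau^2+\tfrac12F.$$
Now use (5.2). □

### 5.2 A potential function

Let $u_i^*\in[-\infty,\infty]$ be the point at which $d_i$ attains its infimum $0$. Define
$$\phi_i(v)=\int_{u_i^*}^vw_i(r)\,d_i'(r)\,dr,\qquad\Phi=\sum_i\phi_i(u_i).$$
If $d_i\equiv0$, we set $\phi_i\equiv0$. Since $d_i$ is convex, $\phi_i$ is nonnegative and depends monotonically on the function $w_i$.

The weight functions are locally Lipschitz and satisfy
$$|w_i'|\le w_i\ \text{ almost everywhere},\qquad\sup w_i\le(1+\sqrt n)\inf w_i. \tag{5.4}$$
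For the first inequality, note that wherever $f_i'\ne0$ we have $|f_i'|\le g_i/(4\sqrt h)=t+f_i$. The second follows from $0\le f_i\le\tau$ and $w_i\ge\tau/\sqrt n$.

**Lemma 5.3** *We have*
$$\tfrac12F\le\Phi\le LF\qquad\text{and}\qquad d(u)\le\sqrt n\,\Phi/\tau.$$

**Proof.** The last inequality follows from $w_i\ge\tau/\sqrt n$. For the others, fix $i$ with $d_i(u_i)>0$; the remaining indices contribute zero to both $F$ and $\Phi$.

In the integral defining $\phi_i(u_i)$, substitute $z=d_i(r)/d_i(u_i)\in(0,1]$. Since $|d_i'|\ge d_i$, we have $z\le e^{-|r-u_i|}$. By (5.4),
$$z\le\frac{w_i(r)}{\omega_i}\le\min\{1/z,\ 1+\sqrt n\}.$$
The integrals of the two outer expressions over $(0,1]$ are $1/2$ and $L$. Thus $\omega_id_i/2\le\phi_i(u_i)\le L\omega_id_i$. □

The full potential, and a measure of the harm done by the outliers in one iteration, are
$$\Psi=\frac\Phi\tau+176L\tau,\qquad\rho=\max_{i\in J}\frac{q_i}{\tau p_i}.$$
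We set $\rho=0$ if $J$ is empty, and write
$$\delta=32(\rho+121h\alpha^2).$$

**Lemma 5.4** *A downward iteration gives $\Psi^+\le(1-\beta/2)(1+3\delta)\Psi$. An upward iteration gives $\Psi^+\le(1+3\delta)\Psi$.*

**Proof.** We first keep $\tau$ fixed. Let $\tilde\phi_i$ be defined like $\phi_i$, but with the weight function $\tilde w_i=w_i+q_i$. Let $\tilde\Phi=\sum_i\tilde\phi_i(u_i^+)$.

We have $\tilde\phi_i(u_i)=\phi_i(u_i)+q_id_i$ and $\tilde\phi_i'(u_i)=(\omega_i+q_i)d_i'$. By (5.1) and (5.4), $|\tilde\phi_i''|\le2\tilde w_id_i''$ almost everywhere. Both $\tilde w_i$ and $d_i''$ change by a factor at most $e$ over a distance of one. Taylor's formula therefore gives
$$\tilde\phi_i(u_i^+)\le\phi_i(u_i)+q_id_i+\zeta_id_i'+e^2d_i''\,\frac{\zeta_i^2}{\omega_i+q_i}.$$
By (4.4), $\zeta_i^2/(\omega_i+q_i)\le2q_i$. As $1+2e^2<16$, it follows that
$$\tilde\Phi\le\Phi+\sum_i\zeta_id_i'+16\sum_iq_id_i''. \tag{5.5}$$

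We bound the last sum in three cases. We use $q_i\le\zeta_i^2/\omega_i$, which also gives $2tq_i\le2\zeta_i^2$.

*(i) $i\notin J$ and $f_i<\tau/\sqrt h$.* Then (5.3) gives
$$\omega_i\ge t+f_i\ge\frac{g_i}{4\sqrt h}\ge\frac{d_i''}{4h},$$
so $q_id_i''\le4h\zeta_i^2$.

*(ii) $i\notin J$ and $f_i=\tau/\sqrt h$.* Then $q_i/\omega_i\le\zeta_i^2/\omega_i^2\le121h\alpha^2$ by (4.4). Hence
$$q_id_i''\le121h\alpha^2\,\omega_id_i+2\zeta_i^2.$$

*(iii) $i\in J$.* Then $q_i/\omega_i\le\rho$, so
$$q_id_i''\le\rho\,\omega_id_i+2\zeta_i^2.$$

Adding these bounds and using $F\le2\Phi$, we obtain
$$16\sum_iq_id_i''\le64ha^2\|\xi\|^2+\delta\Phi.$$
Since $64ha\le1/2$, inequality (5.5) and Lemma 5.2 give
$$\tilde\Phi\le(1+\delta)\Phi-a\big(\tfrac12\|\xi\|^2+\tfrac12F-10\tau^2\big). \tag{5.6}$$

It remains to account for the new values of $p$ and $\tau$. Since $\|\tilde p\|\ge1$, we have $p^+\le p+q/\tau$.

In a downward iteration, the new weight functions are at most $\tilde w_i$, so $\Phi^+\le\tilde\Phi$. Here $a=\alpha=4L\beta$ and $F\ge\Phi/L$. Thus (5.6) gives
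$$\frac{\Phi^+}{\tau^+}\le(1+\beta)\Big[(1+\delta-2\beta)\frac\Phi\tau+40L\beta\tau\Big]\le(1-\beta+2\delta)\frac\Phi\tau+44L\beta\tau.$$
Also $176L\tau^+\le176L\tau(1-3\beta/4)$. Consequently
$$\Psi^+\le(1-\beta/2+2\delta)\Psi\le(1-\beta/2)(1+3\delta)\Psi.$$

In an upward iteration, the new weight functions are at most $(1+\beta)\tilde w_i$, so $\Phi^+/\tau^+\le\tilde\Phi/\tau$. Here $a\|\xi\|^2\ge121\alpha\tau^2$ and $a\le\alpha$. Thus (5.6) gives
$$\frac{\Phi^+}{\tau^+}\le(1+\delta)\frac\Phi\tau-50\alpha\tau.$$
The second term of $\Psi$ increases by only $176L\beta\tau=44\alpha\tau$. Hence $\Psi^+\le(1+\delta)\Psi$. □

### 5.3 The total harm done by the outliers

The number $\delta$ can be large in a single iteration, but its cumulative effect is bounded.

**Lemma 5.5** *Over the first $j$ iterations,*
$$\sum\log(1+3\delta)\le48k\log n+\frac{\beta j}{20}.$$

**Proof.** Since $\tau p_i\le\omega_i$, the bounds (4.4) give
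$$\|\tilde p\|^2=1+\frac1{\tau^2}\sum_iq_i(2\tau p_i+q_i)\le1+\frac{2\|\zeta\|^2}{\tau^2}\le1+242\alpha^2.$$
Hence $\log\|\tilde p\|\le121\alpha^2$.

Each $p_i$ starts at $n^{-1/2}$ and never exceeds one. Summing the identity $\log(\tilde p_i/p_i)=\log(p_i^+/p_i)+\log\|\tilde p\|$ over the iterations gives
$$\sum\log(\tilde p_i/p_i)\le\tfrac12\log n+121\alpha^2j.$$
All the ratios $\tilde p_i/p_i$ are at least one, so $1+\rho\le\prod_{i\in J}\tilde p_i/p_i$. Using $k\le h$, we conclude that
$$\sum\log(1+\rho)\le\tfrac12k\log n+121h\alpha^2j.$$

Finally, $1+3\delta\le(1+\rho)^{96}\exp(11616h\alpha^2)$. The sum in the lemma is therefore at most $48k\log n+23232h\alpha^2j$. By (4.3), $h\alpha^2=2^{-19}\beta$, and $23232\cdot2^{-19}<1/20$. □

### 5.4 An iteration complexity bound

**Theorem 5.6** *Let $\mathcal M$ be a monotone affine subspace of dimension $n$, and let $\mu\ge0$. Suppose that the prediction is $h$-accurate with $k$ outliers for a target $(x^*,s^*)$. Let $\epsilon\in(0,1]$. Then the iterates of Algorithm B satisfy $d(u^j)\le\epsilon\tau_0$ for every*
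$$j\ge14\cdot2^{23}\,hL^2\left[48k\log n+\log\Big(1+\frac{d(u^0)}{\tau_0}\Big)+\log\frac{176L\sqrt n}{\epsilon}\right]. \tag{5.7}$$

**Proof.** Let $\Psi_j$ and $\tau_j$ denote the values after $j$ iterations, and put
$$B=48k\log n+\log\Big(1+\frac{d(u^0)}{\tau_0}\Big),\qquad\psi_j=\log\frac{\Psi_j}{176L\tau_0}.$$
Initially $w_i\le4\tau_0$, so $\Phi\le4\tau_0d(u^0)$ and $\psi_0\le\log(1+d(u^0)/\tau_0)$.

Suppose that $j_-$ of the first $j$ iterations are downward. Lemmas 5.4 and 5.5 give
$$\psi_j\le B-\frac{\beta j_-}2+\frac{\beta j}{20}. \tag{5.8}$$
On the other hand, $\Psi_j\ge176L\tau_j$, so
$$\psi_j\ge(j-2j_-)\log(1+\beta).$$

If $j_-<j/4$, the last bound is at least $0.45\beta j$, and (5.8) forces $j\le2.5B/\beta$. Since $1/\beta=2^{23}hL^2$, this contradicts (5.7). Hence $j_-\ge j/4$, and (5.8) gives $\psi_j\le B-\beta j/14$. By Lemma 5.3 and (5.7),
$$d(u^j)\le\sqrt n\,\Psi_j\le176L\sqrt n\,\tau_0\,e^{B-\beta j/14}\le\epsilon\tau_0.\qquad □$$

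## 6 Applications of Algorithm B

For $R\ge2$, write
$$K(R)=h\log^2n\,\big[(k+1)\log n+\log R\big].$$

### 6.1 Finding a well-centred point

**Corollary 6.1** *Let $\mu>0$, and suppose that the central point $(x^*,s^*)$ exists. Let the prediction satisfy $\bar x\bar s=\mu\mathbf 1$ and be $h$-accurate with $k$ outliers. Suppose that $1/R\le\bar x_i/x_i^*\le R$ for all $i$. Then, for $\epsilon\in(0,1]$, solving $O(K(R/\epsilon))$ Newton systems produces $(x,s)\in\mathcal M$ with*
$$x>0,\qquad s>0,\qquad\sum_i|x_is_i-\mu|\le\epsilon\mu.$$

**Proof.** Take $e^{u^0}=\bar x/t$ and $\tau_0=t$. Then
$$d_i(u_i^0)=t\Big(\frac{x_i^*}{\bar x_i}+\frac{\bar x_i}{x_i^*}-2\Big)\le tR.$$
By Theorem 5.6, $d(u)\le\epsilon t/5$ after $O(K(R/\epsilon))$ iterations.

Now solve (2.2) with $\omega=t\mathbf 1$. By (5.2), the Cauchy–Schwarz inequality and (5.1),
$$\|\xi\|^2\le\sum_i(d_i')^2\le d(u)\big(d(u)+4t\big)<\epsilon\mu.$$
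Thus $|\xi_i|<t$ for every $i$. The point (2.2) is therefore positive, and its products are $\mu-\xi_i^2$. □

### 6.2 Reoptimizing from a boundary point

**Corollary 6.2** *Let $\mu=0$, and let $(x^*,s^*)$ be a target with $1/R\le x_i^*+s_i^*\le R$ for all $i$. Let the prediction be $h$-accurate with $k$ outliers. Start Algorithm B with $u^0=0$ and $\tau_0=1$. After $O(K(R))$ iterations, and at every later iteration,*
$$\{i:u_i>0\}=\{i:x_i^*>0\},\qquad\{i:u_i<0\}=\{i:s_i^*>0\}.$$
*For a linear program with $A$ of full row rank and unique primal and dual solutions, the first set is the optimal basis.*

**Proof.** We have $d(0)\le nR$. Apply Theorem 5.6 with $\epsilon=1/(2R)$. If $x_i^*>0$, then
$$e^{-u_i}\le d(u)/x_i^*\le1/2,$$
so $u_i>0$. In the same way, $s_i^*>0$ implies $u_i<0$.

For the last statement, uniqueness of the primal solution makes the columns of $A$ on the support of $x^*$ independent. Uniqueness of the dual solution, together with strict complementarity, makes them span the column space. □

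In Corollary 6.1, and in the last case of Corollary 6.2, a proposed answer can be checked with a constant number of further linear systems. Neither $h$ nor $R$ need then be known. Run copies of Algorithm B with $h=2^i$, $i=0,1,\dots$, giving the $i$th copy a share of the work proportional to $(i+1)^{-2}$. This multiplies the bound by $O(\log^2(2h))$. For a degenerate problem, Corollary 6.2 provides no such check, and we stop according to known upper bounds on $h$ and $R$.

### 6.3 Detecting all implicit equalities and centring the reduced problem

Let (P) and (D) be feasible. Let $\mathcal E_p$ and $\mathcal E_d$ index their implicit equalities, and let $\mathcal I$ consist of the remaining indices.

Apply the Goldman–Tucker strict complementarity theorem [20] twice, once with $c$ replaced by $0$ and once with $b$ replaced by $0$. This gives nonnegative vectors
$$s^\circ\in\operatorname{range}A^T,\quad\operatorname{supp}s^\circ=\mathcal E_p,\qquad x^\circ\in\ker A,\quad\operatorname{supp}x^\circ=\mathcal E_d. \tag{6.1}$$
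They are orthogonal, so $\mathcal E_p$ and $\mathcal E_d$ are disjoint.

The reduced pair of problems in [1] fixes the primal variables in $\mathcal E_p$ at zero and frees those in $\mathcal E_d$. Its affine space is
$$\mathcal M_{\mathcal I}=\{(x_{\mathcal I},s_{\mathcal I}):(x,s)\in\mathcal M,\ x_{\mathcal E_p}=0,\ s_{\mathcal E_d}=0\}.$$
The direction spaces
$$\{x_{\mathcal I}:Ax=0,\ x_{\mathcal E_p}=0\}\quad\text{and}\quad\{s_{\mathcal I}:s\in\operatorname{range}A^T,\ s_{\mathcal E_d}=0\}$$
are orthogonal complements. Thus $\mathcal M_{\mathcal I}$ is again the affine space of a pair of linear programs. It contains a positive pair, so it has a central point for every $\mu>0$ [20].

Lift this central point to $\mathcal M$, as in the definition of $\mathcal M_{\mathcal I}$, and add a large multiple of $(x^\circ,s^\circ)$. The result is a point $(\hat x,\hat s)$ in the relative interior of the primal-dual feasible set that agrees with the central point on $\mathcal I$.

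**Corollary 6.3** *Let (P) and (D) be feasible, let $\mu>0$, and fix any $(\hat x,\hat s)$ and $(x^\circ,s^\circ)$ as above. Let the prediction satisfy $\bar x\bar s=\mu\mathbf 1$. Assume that*

1. *outside a set $J\supseteq\mathcal E_p\cup\mathcal E_d$ of $k\le h$ indices, $\bar x_i$ is within a factor $\sqrt h$ of $\hat x_i$;*
2. *all nonzero components of $\hat x,\hat s,x^\circ,s^\circ$ and $\bar x$ lie in $[1/R,R]$.*

*Given $k$, $h$, $R$ and $\epsilon\in(0,1]$, solving $O(K(R/\epsilon))$ Newton systems determines $\mathcal E_p$ and $\mathcal E_d$ exactly, and produces a positive point of $\mathcal M_{\mathcal I}$ with $\sum_{i\in\mathcal I}|x_is_i-\mu|\le\epsilon\mu$.*

**Proof.** The pair $(\hat x,s^\circ)$ is a strictly complementary solution of the problem with $c=0$. The prediction $(\bar x,0)$ satisfies (4.1) for it, with the set $J$. Corollary 6.2 therefore identifies $\mathcal E_p$.

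Outside $J$ we have $\bar x_i\bar s_i=\hat x_i\hat s_i$, so $\bar s_i$ is within a factor $\sqrt h$ of $\hat s_i$. Hence $(0,\bar s)$ satisfies (4.1) for the strictly complementary solution $(x^\circ,\hat s)$ of the problem with $b=0$. Corollary 6.2 identifies $\mathcal E_d$.

Finally, apply Corollary 6.1 to $\mathcal M_{\mathcal I}$, with the prediction restricted to $\mathcal I$ and with $R^2$ in place of $R$. □

The set $J$ may be enlarged freely, so upper bounds suffice for all three parameters.

## 7 Conclusions

A long Newton step is obstructed by few constraints. If these may be relaxed, the central path can be followed in a number of steps that does not depend on the dimension. If a prediction of the answer is within a bounded factor outside a small unknown set, the original problem can be solved with only a polylogarithmic dependence on the dimension. This covers centring, identification of the optimal partition from a previous optimal solution, and finite detection of implicit equalities.

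The results do not improve the worst-case bound for a cold start. We have not shown that the quadratic dependence on the number of outliers is necessary, and we do not know whether Theorem 5.6 extends to semidefinite programming. The analysis assumes exact arithmetic, its constants are large, and we have not tested the algorithms numerically.
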